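\documentclass[final]{siamltex}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\EE}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}

\title{A multi-level ADMM algorithm of optimal complexity for PDE-constrained problems without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a hierarchy of meshes can reduce the cost of the alternating direction method of multipliers (ADMM) when the iteration does not contract. The setting is a system in divergence form with an arbitrary pointwise maximal monotone law. It contains box-constrained elliptic optimal control for every regularization parameter $\alpha\ge0$, as well as nonsmooth and degenerate convex variational problems. We let ADMM choose its mesh at random in each iteration and assemble the residual from one random point per element. If one KKT point belongs to $H^s(\Omega)$, where $\Omega\subset\mathbb R^n$, $0<s\le1$ and $s<n/2$, then $O(h^{-n})$ operations give a KKT residual $O(h^s)$ in function space and a primal-dual gap $O(h^{2s})$, all in expectation. This is optimal, and the case $s=n/2$ loses only logarithms. In contrast, there are problems on which every coarse-to-fine schedule needs $h^{-2s}$ iterations on meshes of size $h$ or finer. An adaptive variant matches, up to logarithms, the rates of the best locally refined meshes in two dimensions.
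\end{abstract}

\begin{keywords}
PDE-constrained optimization, ADMM, multi-level, maximal monotone operator, optimal complexity
\end{keywords}

\begin{AMS}
49M25, 65K15, 65N55, 65Y20, 47H05
\end{AMS}

\section{Introduction}
Our starting point is the elliptic optimal control problem
\begin{equation}\label{P}
\begin{aligned}
\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ &J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
{\rm s.t.}\qquad&Ly=u+y_r\ \text{ in }\Omega,\qquad u\in U_{ad}=\{u:\ a\le u\le b\ \text{a.e.}\}.
\end{aligned}\tag{P}
\end{equation}
Here $\Omega\subset\mathbb R^n$ $(n=2,3)$ is a bounded Lipschitz polyhedron, $y_d,y_r\in L^2(\Omega)$, $a<b$ are real and $\alpha\ge0$. The operator $Ly=-\dv(G\nabla y)+c_0y$ has bounded measurable coefficients, $G$ is symmetric and uniformly positive definite, and $c_0\ge0$.

For $\alpha>0$, Chen, Song, Chen and Yu \cite{CSCY} formulate ADMM \cite{GM} in function space and discretize each iteration on its own mesh, which they refine gradually. For mesh sizes with $\sum_kh_k<\infty$, they bound the smallest squared discrete KKT residual among the first $k$ iterates by $C/k$, and by $o(1/k)$ asymptotically. Their motivation is multigrid, which reaches discretization accuracy for the price of a few iterations on the finest mesh. The bound does not show such a saving. To guarantee a residual $\varepsilon$ it calls for about $\varepsilon^{-2}$ iterations, most of them on very fine meshes. We ask whether a multi-level ADMM can have the efficiency of multigrid while relying, as ADMM does, on monotonicity alone.

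The known optimality results need more. For contractive iterations, gradual refinement is effective and well understood \cite{WWZ}; see also \cite{RMF}. The convergence rates of subspace correction in \cite{TX} need uniform convexity, and the optimal-cost adaptive methods of \cite{CDD,GHPS} need a stable linearization or strong monotonicity. Loisel \cite{Loisel} obtains nearly linear work for convex Euler--Lagrange problems by a barrier method. He assumes that the central path is smooth and that the discrete central path satisfies a reverse H\"older inequality. For general nonsmooth problems, Guerra and Valkonen \cite{GV} show that coarse corrections preserve the $O(1/k)$ rate of a primal-dual method, and they leave the analysis of the saving open.

We treat (\ref{P}) as a case of a general problem. Fix $\nu\ge1$ and let $H=L^2(\Omega;\mathbb R^{\nu(n+1)})$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. By the definition of the weak divergence, $H$ is the orthogonal sum of
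\[
E=\{(v,\nabla v):v\in H_0^1(\Omega)^\nu\}\quad\text{and}\quad F=\{(\dv q,q):q\in H(\dv;\Omega)^\nu\}.
\]
Given maximal monotone operators $A(x,\cdot)$ on $\mathbb R^{\nu(n+1)}$, we seek
\begin{equation}\label{GP}
e\in E,\quad\lambda\in F\quad\text{such that}\quad\lambda(x)\in A(x,e(x))\quad\text{a.e. in }\Omega.\tag{GP}
\end{equation}
We call a solution a KKT point. The law $A$ may be multivalued, nonsymmetric and degenerate, and it may encode pointwise constraints on $v$ and $\nabla v$.

Our main result is that (\ref{GP}) can be solved with the efficiency of multigrid. If one KKT point lies in $H^s$, $0<s\le1$, $s<n/2$, then a residual $\varepsilon$ costs $O(\varepsilon^{-n/s})$ operations (Theorem \ref{thm:main}). The algorithm needs to know neither $s$ nor any constant of the problem, and no algorithm has a better order (Theorem \ref{thm:info}). The order in which the meshes are visited matters. With gradual refinement, every schedule can lose the full factor $\varepsilon^{-2}$ (Theorem \ref{thm:oneway}), whereas our algorithm keeps returning to the coarse meshes. We also give an adaptive variant for solutions whose singularities have unknown positions (Theorem \ref{thm:adaptive}). To our knowledge, these are the first optimal work bounds for this class of problems.

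Several ingredients are borrowed. We write ADMM as Spingarn's method of partial inverses \cite{Spingarn}. Random block updates of nonexpansive maps are analyzed in \cite{CP}. Randomized subspace correction is analyzed in \cite{GO} for linear problems and in \cite{JPX} for convex ones. We distribute work among the levels as in multilevel Monte Carlo \cite{Giles}, and we use that sampling noise which vanishes at the solution gives fast rates \cite{BBG}. The patch solves follow \cite{AFW}. The adaptive variant uses exponentiated gradient updates \cite{KW} with sampling in the spirit of \cite{GK}, and predicts the activity of a nonlinear term from its argument as in \cite{CDD}. The observation that connects these ideas is that the ADMM residual is a pointwise function of the iterate and vanishes pointwise at a solution. A coarse step can therefore take all finer levels into account at nearly coarse cost, and the descent of ADMM itself pays for the sampling error.

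Section 2 describes the algorithms and their cost. Section 3 proves the upper and lower bounds. Section 4 applies them to (\ref{P}) and to convex variational problems, and section 5 concludes.

\section{A multi-level ADMM algorithm}
We first rewrite ADMM in function space, and then discretize its increments.

\subsection{The randomized algorithm}
The following is assumed throughout.

\begin{assumption}\label{as:basic}
The resolvent $\Pi(x,\xi)=(I+A(x,\cdot))^{-1}\xi$ is measurable in $x$, and {\rm(\ref{GP})} has a KKT point $(e^*,\lambda^*)$, which need not be unique.
\end{assumption}

Every $w\in H$ has a unique representation $w=e-\lambda$ with $e\in E$, $\lambda\in F$. Put $w^*=e^*-\lambda^*$ and
\begin{equation}\label{eq:r}
z=\Pi(\cdot,e+\lambda),\qquad r(w)=e-z,\qquad\mu=\lambda+r(w).
\end{equation}
These functions lie in $H$, since $\Pi(x,\cdot)$ is nonexpansive and $\Pi(\cdot,e^*+\lambda^*)=e^*$. We have $\mu\in A(\cdot,z)$, so $(e,\lambda)$ satisfies (\ref{GP}) after a perturbation by $(-r,r)$. We measure accuracy by
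\begin{equation}\label{eq:R}
R(w)=\|r(w)\|^2+\langle z-e^*,\mu-\lambda^*\rangle .
\end{equation}
The first term is the squared KKT residual. The second, the primal-dual gap, is nonnegative by monotonicity.

ADMM for the splitting $e=z$, started from $(e^0,\lambda^0)\in E\times F$, reads
\[
\left\{\begin{aligned}
z^{k+1}&=\Pi(\cdot,e^k+\lambda^k),\\
e^{k+1}&=\operatorname*{argmin}_{e\in E}\ \langle\lambda^k,e-z^{k+1}\rangle+\tfrac12\|e-z^{k+1}\|^2,\\
\lambda^{k+1}&=\lambda^k+e^{k+1}-z^{k+1}.
\end{aligned}\right.
\]
Another penalty parameter $\sigma$ amounts to replacing $(A,\lambda)$ by $(A/\sigma,\lambda/\sigma)$. With the orthogonal projections $P_E$ and $P_F$, we have $e^{k+1}=e^k-P_Er(w^k)$ and $\lambda^{k+1}=\lambda^k+P_Fr(w^k)$. Hence ADMM is the iteration $w^{k+1}=w^k-r(w^k)$.

Let $\T_0,\T_1,\dots$ be shape-regular conforming triangulations of $\Omega$, obtained by uniform refinement of each simplex into $2^n$ children. Put $h_j=2^{-j}$ and $N_j=\#\T_j$. Let $E_j\subset E$ correspond to continuous piecewise linear $v$, and $F_j\subset F$ to lowest-order Raviart--Thomas fields $q$. Let $P_j$ be the orthogonal projection onto $W_j=E_j\oplus F_j$. Solving the $e$-subproblem in $e^k+E_j$, projecting the multiplier increment onto $F_j$ and inserting a step size gives
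\begin{equation}\label{eq:galerkin}
w^{k+1}=w^k-\tau P_jr(w^k).
\end{equation}

We carry out this step inexactly. A \emph{patch of level $j$} is the union $\omega$ of the simplices of $\T_{j-1}$ around one vertex, where $\T_{-1}:=\T_0$. Patches are indexed by their vertices, so almost every point lies in exactly $n+1$ patches of each level. For each patch, choose orthonormal bases of the subspaces of $E_j$ and of $F_j$ whose members vanish outside it. Let $\Psi_j$ be the list of all these basis functions, and let $\omega_\psi$ be the patch of $\psi$. The list spans $W_j$. We write $\Psi_jc=\sum_{\psi\in\Psi_j}c_\psi\psi$, and $|c|_p$ for the $\ell^p$-norm. The overlap of the patches gives
\begin{equation}\label{eq:overlap}
\|\Psi_jc\|^2\le(n+1)|c|_2^2 .
\end{equation}
By inverse estimates, $|\psi|\lesssim h_j^{-n/2}$ and $|\nabla\psi|\lesssim h_j^{-n/2-1}$ on each simplex of $\T_j$. Constants in $\lesssim$ depend only on $\nu$, on the mesh family, on $s$ where it occurs, and for the adaptive algorithm on the constant $\Lambda$ below. Let $\kappa=(n+1)^3$.

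\begin{algorithm}[H]
\caption{randomized multi-level ADMM for (\ref{GP})}\label{alg:1}
\begin{algorithmic}
\STATE\textbf{Input:} a finest level $\ell$, integers $K_0,\dots,K_\ell\ge1$, and step sizes $\tau_j>0$ with $\sum_j\tau_j\le1/(2\kappa)$. Set $K=\sum_jK_j$, $c_0=\dots=c_\ell=0$ and $k=0$. Draw $\hat k$ uniformly from $\{0,\dots,K-1\}$.
\STATE\textbf{Output:} $w=\sum_{j\le\ell}\Psi_jc_j$, as soon as $k=\hat k$.
\STATE\textbf{Step 1} Draw a level $j$ with probability $K_j/K$, and a uniform point $x_T$ in each $T\in\T_j$.
\STATE\textbf{Step 2} Evaluate $r=r(\sum_{i\le\ell}\Psi_ic_i)$ at these points by (\ref{eq:r}), and compute
\[g_\psi=\sum_{T\in\T_j}|T|\,r(x_T)\cdot\psi(x_T),\qquad\psi\in\Psi_j.\]
\STATE\textbf{Step 3} Set $c_j:=c_j-\tau_jg$ and $k:=k+1$, and return to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}\rm
Our standard choice of parameters is
\begin{equation}\label{eq:par}
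\tau_j=\frac1{4\kappa(\ell-j+1)^2},\qquad K_j=\left\lceil\frac{2^{n(\ell-j)}}{(\ell-j+1)^3}\right\rceil .
\end{equation}
It does not depend on the problem.
\end{remark}

\begin{remark}\label{rem:torus}\rm
All definitions and upper bounds also apply on a flat torus, with periodic $v$ and $q$. The proofs are the same, without the boundary cases.
\end{remark}

\subsection{An adaptive variant}
To avoid sweeping over the fine meshes, we sample where the current iterate oscillates. This needs some regularity of the data.

\begin{assumption}\label{as:data}
There is $\Lambda$ such that $|\Pi(x,0)|\le\Lambda$ for all $x$, and
\[|\Pi(x,\xi)-\Pi(x',\xi)|\le\Lambda|x-x'|(1+|\xi|)\]
whenever $x,x'$ are interior to the same simplex of $\T_0$.
\end{assumption}

For each $T\in\T_{j-1}$, list the functions $\pm\psi$ with $\psi\in\Psi_j$ and $T\subset\omega_\psi$. Add one or more zero functions, assigned to some patch containing $T$, so that all these lists have the same bounded length. Let $\mathcal D_j$ be their concatenation. Given $B\ge1$, we represent the iterate by probability vectors $\pi_j$ on $\mathcal D_j$:
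\begin{equation}\label{eq:wpi}
w=\sum_{j=0}^\ell B_j\sum_{\psi\in\mathcal D_j}\pi_j(\psi)\psi,\qquad B_j=Bh_j^{1-n/2}.
\end{equation}

Let $t_{ij}=\min\{1,h_j/h_i\}$. For $x$ in a simplex $T\in\T_i$, put
\[
\theta_{ij}(x)=t_{ij}+\#\{\text{barycentric coordinates of $x$ in $T$ that are at most }C_0t_{ij}\}.
\]
By shape regularity we can fix $C_0$ so that $\theta_{ij}(x)\ge1$ whenever $\operatorname{dist}(x,\partial T)$ is at most the diameter of some patch of level $j$. The mean of $\theta_{ij}$ over $T$ is independent of $T$ and is $\lesssim t_{ij}$. Define
\[
\rho_i=Bh_i\sum_{\psi\in\mathcal D_i}\pi_i(\psi)\frac{\mathbf 1_{\omega_\psi}}{|\omega_\psi|},\qquad
m_j=\theta_{0j}+\sum_{i=0}^\ell\rho_i\theta_{ij},\qquad Z_j=\int_\Omega m_j .
\]
The number $Z_j$ does not depend on the $\pi_i$, and
\begin{equation}\label{eq:Z}
Z_j\lesssim h_j+\sum_iBh_it_{ij}\lesssim(\ell+1)Bh_j .
\end{equation}
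Finally, with $r=r(w)$ and $\bar\psi$ the mean of $\psi$ over $\omega_\psi$, let
\[
\Gamma_\psi(x,x')=(\psi(x)-\psi(x'))\cdot(r(x)-r(x'))+\bar\psi\cdot(r(x)+r(x')).
\]

\begin{algorithm}[H]
\caption{adaptive multi-level ADMM for (\ref{GP})}\label{alg:2}
\begin{algorithmic}
\STATE\textbf{Input:} $\ell$, $K$ and $B\ge1$. Let $\eta_j=1/(4C_1(\ell+1)^2B_j)$, with $C_1$ from Lemma \ref{lem:est}. Let every $\pi_j$ be uniform and set $k=0$. Draw $\hat k$ uniformly from $\{0,\dots,K-1\}$.
\STATE\textbf{Output:} the function (\ref{eq:wpi}), as soon as $k=\hat k$.
\STATE\textbf{Step 1} For each $j\le\ell$, draw $x$ with density $m_j/Z_j$. Draw uniformly one of the $n+1$ patches $\omega$ of level $j$ that contain $x$, and then a uniform point $x'\in\omega$.
\STATE\textbf{Step 2} For each $j$ and $\psi\in\mathcal D_j$, put
\[g_\psi=\frac{(n+1)Z_j\,\Gamma_\psi(x,x')}{m_j(x)+m_j(x')}\ \text{ if }\omega_\psi=\omega,\qquad g_\psi=0\ \text{ otherwise}.\]
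\STATE\textbf{Step 3} Multiply each $\pi_j(\psi)$ by $\exp(-\eta_jg_\psi)$ and renormalize. Set $k:=k+1$ and return to Step 1.
\end{algorithmic}
\end{algorithm}

\subsection{Numerical computation of the subproblems}
We charge unit cost for a real arithmetic operation, an elementary function, a uniform random number, and an evaluation of $\Pi$ at one point $(x,\xi)$.

\begin{lemma}\label{lem:cost}
The expected work of Algorithm \ref{alg:1} is $\lesssim\sum_jK_jN_j(\ell-j+1)$. The work of Algorithm \ref{alg:2} is $\lesssim K(\ell+1)^3$.
\end{lemma}

\begin{proof}
Each patch carries boundedly many functions. They are computed in $O(1)$ operations by orthonormalizing the nodal bases in a fixed order.

The setup of Algorithm \ref{alg:1} thus costs $O(N_\ell)$. In a step on level $j$, successive prolongation expresses the $E$- and $F$-parts of $\sum_{i\le j}\Psi_ic_i$ on $\T_j$ in $O(N_j)$ operations. The finer levels are evaluated at $x_T$ by descending the refinement tree from $T$, in $O(\ell-j)$ operations per point. The rest of the step costs $O(N_j)$. Level $j$ is drawn at most $K_j$ times on average.

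Algorithm \ref{alg:2} never builds the meshes. A point and the simplices around it are located on all levels in $O(\ell+1)$ operations, because the neighbors of a child are children of the parent or of its neighbors. For each $j$ we keep unnormalized weights, initially equal to one, together with their subtree sums in a copy of the refinement tree. Only modified branches are stored, since the sum over an unmodified subtree is its known number of entries. Reading, changing or drawing an entry then costs $O(\ell+1)$. Evaluating $r$ and $m_j$ at a point costs $O((\ell+1)^2)$.

To draw from $m_j/Z_j$, first choose one summand of $m_j$ in proportion to its known integral. For the summand $\rho_i\theta_{ij}$, draw $\psi$ from $\pi_i$, then a simplex of $\T_i$ in $\omega_\psi$ by volume, and then a point with density proportional to $\theta_{ij}$. The last density is a mixture of uniform distributions on the simplex and on $n+1$ slabs, so this draw costs $O(1)$. For the summand $\theta_{0j}$, draw a simplex of $\T_0$ by volume and proceed likewise. Each iteration changes $O(1)$ weights per level. Unmodified entries cancel in (\ref{eq:wpi}), so the output has $O(K(\ell+1))$ terms.
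\end{proof}

\section{Convergence analysis}
We begin with a descent estimate common to both algorithms, and with the expansions to which their iterates will be compared. We write $w^k$ for the iterates of a run continued up to $k=K$, and $\EE_k$ for expectation conditional on the first $k$ iterations.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:descent}
Let $\hat w\in H$. Suppose that nonnegative random variables $\Phi^k$, with $\Phi^0$ deterministic, satisfy
\begin{equation}\label{eq:descent}
\EE_k\Phi^{k+1}\le\Phi^k-\langle r(w^k),w^k-\hat w\rangle+\tfrac14\|r(w^k)\|^2 .
\end{equation}
Then the output $w=w^{\hat k}$ satisfies $\EE R(w)\le2\|w^*-\hat w\|^2+2\Phi^0/K$.
\end{lemma}

\begin{proof}
Let $w=e-\lambda\in H$ and $r=r(w)$. Since $e-e^*\perp\lambda-\lambda^*$,
\[
\langle z-e^*,\mu-\lambda^*\rangle=\langle e-e^*-r,\lambda-\lambda^*+r\rangle=\langle r,w-w^*\rangle-\|r\|^2 .
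\]
Thus $\langle r,w-w^*\rangle=R(w)$, and Young's inequality gives
\[
\langle r,w-\hat w\rangle\ge R(w)-\tfrac14\|r\|^2-\|w^*-\hat w\|^2.
\]
As $\|r\|^2\le R(w)$, we obtain $\EE_k\Phi^{k+1}\le\Phi^k-\frac12R(w^k)+\|w^*-\hat w\|^2$. Take expectations and sum over $k<K$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $j\ge1$, $(v,\nabla v)\in E_j$ and $(\dv q,q)\in F_j$. Suppose that $q$ has zero total flux through each face of $\T_{j-1}$. Then $(v,\nabla v)-(\dv q,q)=\Psi_jc$ with
\[
|c|_p\lesssim h_j^{n/2-n/p}\big(h_j^{-1}\|v\|_{L^p}+\|q\|_{L^p}+\|\dv q\|_{L^p}\big),\qquad p=1,2.
\]
\end{lemma}

\begin{proof}
We may treat each of the $\nu$ components separately. Expand $v$ in the nodal basis. The piece belonging to a node $x_i$ is supported in one patch and has $H^1$-norm $\lesssim h_j^{n/2-1}|v(x_i)|$.

Let $f$ be a face of $\T_{j-1}$ and $T$ an adjacent simplex. The fluxes of $q$ through the fine faces in $f$ sum to zero. We can therefore route them along a spanning tree of the face-adjacency graph of the children of $T$, with zero net flux out of each child. Doing this on each side of $f$ gives a divergence-free Raviart--Thomas field $q_f$. It has the normal component of $q$ on $f$ and zero normal component on all other coarse faces. Each of its fluxes is bounded by the sum of the absolute fine fluxes in $f$, so $\|q_f\|_{L^2(T)}\lesssim\|q\|_{L^2(T)}$. The remainder $q-\sum_fq_f$ has zero normal component on all coarse faces. Its restriction to each $T\in\T_{j-1}$ is therefore a Raviart--Thomas field, of $H(\dv)$-norm $\lesssim\|q\|_{H(\dv;T)}$.

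Assign each piece to a patch containing its support and expand it in the orthonormal basis of that patch. Each patch receives boundedly many pieces. The claim follows from the scaled equivalence of the $L^2$- and $L^p$-norms of piecewise affine functions on a patch.
\end{proof}

Let $I_j$ act on $v$ as the Scott--Zhang operator \cite{SZ} and on $q$ as the canonical Raviart--Thomas interpolant \cite[Chapters 16--17]{EG}. Both are projections. The latter preserves the fluxes through the faces of $\T_j$, and $\dv I_jq$ is the elementwise mean of $\dv q$. Let $\omega_T$ be the union of the simplices touching $T\in\T_j$. For $1\le p\le\infty$ and $0<s\le1$, these operators satisfy
\begin{align}
h_j^{-1}\|v-I_jv\|_{L^p(T)}+\|\nabla(v-I_jv)\|_{L^p(T)}&\lesssim\inf_{c\ {\rm constant}}\|\nabla v-c\|_{L^p(\omega_T)},\label{eq:SZ}\\
\|q-I_jq\|_{L^2(T)}&\lesssim h_j^s|q|_{H^s(T)}+h_j\|\dv q\|_{L^2(T)}.\label{eq:RT}
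\end{align}

We measure approximability on uniform meshes by
\[
\|w\|_{\mathcal A^s}=\inf\Big\{\sup_jh_j^{-s}|c_j|_2:\ w=\sum_{j\ge0}\Psi_jc_j\Big\}.
\]
For local refinement, let $\Sigma_k$ be the set of all $e-\lambda\in W_\ell$ for which $e$ and $\lambda$ are affine on each cell of some partition of $\Omega$ into at most $kN_0$ simplices from $\T_0\cup\dots\cup\T_\ell$. Hanging nodes are allowed.

\begin{lemma}\label{lem:approx}
The following hold.
\begin{enumerate}
\item[\rm(i)] If $0<s\le1$, then $\|w^*\|_{\mathcal A^s}\lesssim\|e^*\|_{H^s}+\|\lambda^*\|_{H^s}$.
\item[\rm(ii)] If $e^*$ and $\lambda^*$ have norms at most $M$ in $BV\cap L^\infty$, then there is $\hat w=\sum_{j\le\ell}\Psi_jc_j$ with
\[\|w^*-\hat w\|\lesssim Mh_\ell^{1/2},\qquad|c_j|_1\lesssim Mh_j^{1-n/2}.\]
\item[\rm(iii)] Let $n=2$, $0<t\le1/2$ and $1\le N\le4^\ell$. If $\|w^*\|\le M$ and $\operatorname{dist}(w^*,\Sigma_k)\le Mk^{-t}$ for $1\le k\le N$, then there is $\hat w=\sum_{j\le\ell}\Psi_jc_j$ with
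\[\|w^*-\hat w\|\lesssim MN^{-t},\qquad|c_j|_1\lesssim M(\ell+1)^{3/2}N^{1/2-t}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $w=(v,\nabla v)-(\dv q,q)$, put
\[
d_{j,p}=h_j^{-1}\|v-I_jv\|_{L^p}+\|\nabla(v-I_jv)\|_{L^p}+\|q-I_jq\|_{L^p}+\|\dv(q-I_jq)\|_{L^p}.
\]
The fields $I_jq$ and $I_{j-1}q$ have the same fluxes through the faces of $\T_{j-1}$. Lemma \ref{lem:split} therefore gives $I_jw-I_{j-1}w=\Psi_jc_j$ with
\begin{equation}\label{eq:cj}
|c_j|_p\lesssim h_j^{n/2-n/p}(d_{j,p}+d_{j-1,p}),\qquad j\ge1,\quad p=1,2.
\end{equation}
Also $\|w-I_jw\|\lesssim d_{j,2}$, and $I_0w=\Psi_0c_0$ with $|c_0|_1\lesssim\|w\|+d_{0,2}$.

(i) By (\ref{eq:SZ}), (\ref{eq:RT}) and the Poincar\'e inequality in $H^s$, we have $d_{j,2}\lesssim h_j^s(\|e^*\|_{H^s}+\|\lambda^*\|_{H^s})$. Apply (\ref{eq:cj}) with $p=2$.

(ii) The trace and Poincar\'e inequalities in $BV$ give, after scaling, $\|q-I_jq\|_{L^1(T)}\lesssim h_j|Dq|(T)$. Moreover $\|I_jq\|_{L^\infty}\lesssim\|q\|_{L^\infty}$. Together with (\ref{eq:SZ}) and the Poincar\'e inequality, this yields $d_{j,1}\lesssim Mh_j$ and $d_{j,\infty}\lesssim M$. Hence $d_{j,2}\lesssim Mh_j^{1/2}$. Take $\hat w=I_\ell w^*$ and apply (\ref{eq:cj}) with $p=1$.

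(iii) We first show that every $w\in\Sigma_k$ has an expansion on the levels $j\le\ell$ with
\begin{equation}\label{eq:bernstein}
|c_j|_1\lesssim((\ell+1)k)^{1/2}\|w\|.
\end{equation}
Let $f$ be an edge of $T\in\T_j$. Choose $\zeta:T\to[0,1]$ that vanishes on the other two edges and equals one on $f$ outside an $O(h_\ell)$-neighborhood of its endpoints, with $|\nabla\zeta|\lesssim1/\max\{h_\ell,\operatorname{dist}(\cdot,\partial f)\}$. Then $\|\nabla\zeta\|_{L^2(T)}^2\lesssim\ell+1$. With the outer normal $\mathbf n$,
\[
\int_fq\cdot\mathbf n=\int_T(q\cdot\nabla\zeta+\zeta\dv q)+\int_f(1-\zeta)q\cdot\mathbf n .
\]
The last term is $\lesssim h_\ell\|q\|_{L^\infty(T)}\lesssim\|q\|_{L^2(T)}$ in absolute value. It follows that $\|I_jq\|_{L^2(T)}\lesssim(\ell+1)^{1/2}\|q\|_{H(\dv;T)}$, and so $d_{j,2}\lesssim(\ell+1)^{1/2}\|w\|$.

At most $kN_0$ simplices of $\T_j$ are not contained in a cell of the partition belonging to $w$. Outside these simplices and their neighbors, $I_jv=v$ and $I_jq=q$. By the Cauchy--Schwarz inequality, $d_{j,1}\lesssim k^{1/2}h_jd_{j,2}$. Since $I_\ell w=w$, (\ref{eq:cj}) proves (\ref{eq:bernstein}).

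Now let $\varphi_i$ be a best approximation to $w^*$ from $\Sigma_{2^i}$, for $0\le i\le i_0=\lfloor\log_2N\rfloor$, and put $\varphi_{-1}=0$. Overlaying the partitions shows that $\varphi_i-\varphi_{i-1}\in\Sigma_{2^{i+1}}$, and this difference has norm $\lesssim M2^{-it}$. Apply (\ref{eq:bernstein}) to these at most $2\ell+1$ differences and take $\hat w=\varphi_{i_0}$.
\end{proof}

The next lemma describes the sampling in Algorithm \ref{alg:2}. The samples are bounded, and their weighted second moment is controlled by the residual.

\begin{lemma}\label{lem:est}
Under Assumption \ref{as:data} there is a constant $C_1$, independent of $\ell$ and $B$, such that for every $j\le\ell$ and $\psi\in\mathcal D_j$,
\[
\EE_kg_\psi=\langle r,\psi\rangle,\qquad|g_\psi|\le C_1(\ell+1)B_j\ \text{ a.s.},\qquad
\EE_k\sum_{\psi\in\mathcal D_j}\pi_j(\psi)g_\psi^2\le C_1(\ell+1)\|r\|^2 .
\]
\end{lemma}

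\begin{proof}
Let $\omega=\omega_\psi$. The event that $\omega$ is drawn together with $(x,x')$ has density $m_j(x)/((n+1)Z_j|\omega|)$ on $\omega\times\omega$. Since $\Gamma_\psi$ is symmetric,
\[
\EE_kg_\psi=\frac1{|\omega|}\iint_{\omega\times\omega}\frac{m_j(x)\Gamma_\psi(x,x')}{m_j(x)+m_j(x')}
=\frac1{2|\omega|}\iint_{\omega\times\omega}\Gamma_\psi=\int_\omega\psi\cdot r .
\]

For the second assertion it suffices, by (\ref{eq:Z}), to prove that for almost all $x,x'\in\omega$,
\begin{equation}\label{eq:Gamma}
|\Gamma_\psi(x,x')|\lesssim h_j^{-n/2}\big(m_j(x)+m_j(x')\big).
\end{equation}
The contributions of level $i$ to $e$ and to $\lambda$ are pointwise $\lesssim\rho_i$. Put $\beta=1+\sum_i\rho_i$. Then $|e|+|\lambda|+|r|\lesssim\beta$, and $m_j\ge h_j\beta$ because $t_{ij}\ge h_j$.

If $i<j$ and $x,x'$ lie in the same simplex of $\T_i$, the contributions of level $i$ at $x$ and $x'$ differ by $\lesssim t_{ij}\rho_i(x)$. In every other case $\theta_{ij}\ge1$ at both points. Hence
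\[
|e(x)-e(x')|+|\lambda(x)-\lambda(x')|\lesssim m_j(x)+m_j(x').
\]
Let $\xi=e(x)+\lambda(x)$. If $x,x'$ lie in the same simplex of $\T_0$, then $|\Pi(x,\xi)-\Pi(x',\xi)|\lesssim h_j\beta(x)\le m_j(x)$. Otherwise $\theta_{ij}(x)\ge1$ for all $i$, and this difference is $\lesssim\beta(x)\le m_j(x)$. Since $\Pi(x',\cdot)$ is nonexpansive, we obtain $|r(x)-r(x')|\lesssim m_j(x)+m_j(x')$. This bounds the first term of $\Gamma_\psi$.

For the second term, suppose first that $\omega$ touches $\partial\Omega$. Then all $\theta_{ij}\ge1$ on $\omega$, so $m_j\ge\beta$ there and $|\bar\psi|\lesssim h_j^{-n/2}$ is enough. For an interior patch we claim that $|\bar\psi|\lesssim h_j^{1-n/2}$, which is enough because $m_j\ge h_j\beta$. If $\psi=(v,\nabla v)$, then $\int\nabla v=0$ and $\|v\|_{L^2}\lesssim h_j\|\nabla v\|_{L^2}$. If $\psi=(\dv q,q)$, then $\int\dv q=0$ and, componentwise, $\int q=-\int(x-x_0)\dv q$ for any $x_0\in\omega$. This proves the claim and (\ref{eq:Gamma}).

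Finally, let $\pi_j(\omega)$ be the total weight of the entries with patch $\omega$. On $\omega$ we have $m_j\ge\rho_j\ge Bh_j\pi_j(\omega)/|\omega|$. Also $\Gamma_\psi^2\lesssim h_j^{-n}(|r(x)|^2+|r(x')|^2)$. Therefore
\[
\EE_kg_\psi^2\le\frac{(n+1)Z_j}{|\omega|}\iint_{\omega\times\omega}\frac{\Gamma_\psi^2}{m_j(x)+m_j(x')}
\lesssim\frac{Z_j}{Bh_j\pi_j(\omega)}\|r\|_{L^2(\omega)}^2 .
\]
Multiply by $\pi_j(\psi)$ and sum, using (\ref{eq:Z}) and the bounded overlap of the patches.
\end{proof}

\subsection{Complexity of the algorithms}

\begin{proposition}\label{prop:1}
For every $\hat w=\sum_{j\le\ell}\Psi_j\hat c_j$, the output of Algorithm \ref{alg:1} satisfies
\[
\EE R(w)\le2\|w^*-\hat w\|^2+\sum_{j=0}^\ell\frac{|\hat c_j|_2^2}{\tau_jK_j}.
\]
\end{proposition}

\begin{proof}
Let $g^{(j)}$ be the vector computed in Step 2 when level $j$ is drawn. Clearly $\EE_kg^{(j)}_\psi=\langle r,\psi\rangle$. An affine function $\varphi$ on a simplex satisfies $|T||\varphi(x)|^2\le(n+1)^2\|\varphi\|_{L^2(T)}^2$ for $x\in T$, because the inverse of the local mass matrix has diagonal entries $(n+1)^2/|T|$. With (\ref{eq:overlap}) this gives, for every $c$,
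\[
(g^{(j)}\cdot c)^2=\Big(\sum_T|T|\,r(x_T)\cdot(\Psi_jc)(x_T)\Big)^2\le\kappa|c|_2^2\sum_T|T||r(x_T)|^2 .
\]
Hence $\EE_k|g^{(j)}|_2^2\le\kappa\|r\|^2$. No regularity of $r$ is used here.

Put $\Phi=\frac12\sum_jK(\tau_jK_j)^{-1}|c_j-\hat c_j|_2^2$. Since level $j$ has probability $K_j/K$,
\begin{align*}
\EE_k\Phi^{k+1}-\Phi^k&=\sum_j\Big(-\EE_kg^{(j)}\cdot(c_j-\hat c_j)+\frac{\tau_j}2\EE_k|g^{(j)}|_2^2\Big)\\
&\le-\langle r,w^k-\hat w\rangle+\frac\kappa2\Big(\sum_j\tau_j\Big)\|r\|^2 .
\end{align*}
This implies (\ref{eq:descent}), and Lemma \ref{lem:descent} applies.
\end{proof}

\begin{proposition}\label{prop:2}
Let Assumption \ref{as:data} hold. For every $\hat w=\sum_{j\le\ell}\Psi_j\hat c_j$ with $|\hat c_j|_1\le B_j$, the output of Algorithm \ref{alg:2} satisfies
\[
\EE R(w)\lesssim\|w^*-\hat w\|^2+\frac{(\ell+1)^4B^2h_\ell^{2-n}}K .
\]
\end{proposition}

\begin{proof}
The list $\mathcal D_j$ contains $\pm\Psi_j$ and a zero function. So $\hat w$ has the form (\ref{eq:wpi}) with some probability vectors $\hat\pi_j$. Let $D_j=\sum_\psi\hat\pi_j(\psi)\log(\hat\pi_j(\psi)/\pi_j(\psi))\ge0$. By Lemma \ref{lem:est}, $\eta_j|g_\psi|\le1$. Using $\exp(-t)\le1-t+t^2$ for $|t|\le1$, we find that one iteration changes $D_j$ by
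\[
\eta_j\sum_\psi\hat\pi_jg_\psi+\log\sum_\psi\pi_j\exp(-\eta_jg_\psi)
\le-\eta_j\sum_\psi(\pi_j-\hat\pi_j)g_\psi+\eta_j^2\sum_\psi\pi_jg_\psi^2 .
\]
For $\Phi=\sum_jB_jD_j/\eta_j$, Lemma \ref{lem:est} now gives
\[
\EE_k\Phi^{k+1}-\Phi^k\le-\langle r,w^k-\hat w\rangle+C_1(\ell+1)\|r\|^2\sum_jB_j\eta_j ,
\]
which is (\ref{eq:descent}). Initially $D_j\le\log\#\mathcal D_j\lesssim\ell+1$. Hence $\Phi^0\lesssim(\ell+1)^4B_\ell^2$, and Lemma \ref{lem:descent} applies.
\end{proof}

We can now prove the main results. Write $h=h_\ell$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:basic} hold. Algorithm \ref{alg:1} with the parameters {\rm(\ref{eq:par})} has expected work $\lesssim h^{-n}$, and its output satisfies $\EE R(w)\to0$ as $h\to0$. If $\|w^*\|_{\mathcal A^s}\le M$ with $0<s<n/2$, then
\begin{equation}\label{eq:main}
\EE R(w)\lesssim M^2h^{2s}.
\end{equation}
In particular, for $s\le1$ this holds with $M=\|e^*\|_{H^s}+\|\lambda^*\|_{H^s}$. If $s=n/2$, then {\rm(\ref{eq:main})} holds with $\tau_j=1/(2\kappa(\ell+1))$ and $K_j=(\ell+1)^22^{n(\ell-j)}$, at expected work $\lesssim h^{-n}(\ell+1)^4$. None of the constants depends on $A$.
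\end{theorem}

\begin{proof}
Both parameter choices satisfy $\sum_j\tau_j\le1/(2\kappa)$. Put $i=\ell-j$. By Lemma \ref{lem:cost}, the work for (\ref{eq:par}) is
\[
\lesssim N_\ell\sum_{i\ge0}\big((i+1)^{-2}+2^{-ni}(i+1)\big)\lesssim h^{-n}.
\]
For the second choice it is $\lesssim h^{-n}(\ell+1)^4$.

Choose an expansion $w^*=\sum_j\Psi_j\hat c_j$ with $|\hat c_j|_2\le2Mh_j^s$, and truncate it at level $\ell$. By (\ref{eq:overlap}), the truncation error is $\lesssim Mh^s$. With (\ref{eq:par}) and $s<n/2$,
\[
\sum_{j\le\ell}\frac{|\hat c_j|_2^2}{\tau_jK_j}\le16\kappa M^2h^{2s}\sum_{i\ge0}(i+1)^52^{-(n-2s)i}\lesssim M^2h^{2s}.
\]
For $s=n/2$ and the second choice, each of the $\ell+1$ terms is at most $8\kappa M^2h^{2s}/(\ell+1)$. Proposition \ref{prop:1} gives (\ref{eq:main}) in both cases. The statement for $H^s$ follows from Lemma \ref{lem:approx}(i).

Without any regularity, fix a finite expansion $\hat w$. For each fixed $j$, we have $\tau_jK_j\to\infty$ as $\ell\to\infty$. Hence $\limsup\EE R(w)\le2\|w^*-\hat w\|^2$. This is arbitrarily small because $\bigcup_jW_j$ is dense in $H$.
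\end{proof}

\begin{theorem}\label{thm:adaptive}
Let Assumptions \ref{as:basic} and \ref{as:data} hold, let $M\ge1$, and let $C$ be a sufficiently large constant.
\begin{enumerate}
\item[\rm(i)] Suppose that $e^*$ and $\lambda^*$ have norms at most $M$ in $BV\cap L^\infty$. Then Algorithm \ref{alg:2} with $B=CM$ and $K=(\ell+1)^4h^{1-n}$ gives
\[\EE R(w)\lesssim M^2h\qquad\text{with work}\ \lesssim h^{1-n}(\ell+1)^7.\]
\item[\rm(ii)] Let $n=2$, $0<t\le1/2$, and let $N\le4^\ell$ be a positive integer. Suppose that $\|w^*\|\le M$ and $\operatorname{dist}(w^*,\Sigma_k)\le Mk^{-t}$ for $1\le k\le N$. Then Algorithm \ref{alg:2} with $B=CM(\ell+1)^{3/2}N^{1/2-t}$ and $K=(\ell+1)^7N$ gives
\[\EE R(w)\lesssim M^2N^{-2t}\qquad\text{with work}\ \lesssim N(\ell+1)^{10}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
The expansions in Lemma \ref{lem:approx}(ii) and (iii) satisfy $|c_j|_1\le B_j$ for the respective choices of $B$. Insert them in Proposition \ref{prop:2}, and use Lemma \ref{lem:cost} for the work.
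\end{proof}

In (i), the work is, up to logarithms, the number of elements needed to cover a surface of discontinuity. In (ii), the factor $(\ell+1)^{10}$ is polylogarithmic in $N$ whenever the smallest elements of the competing meshes have size $N^{-O(1)}$.

\subsection{Lower bounds}
The rate in Theorem \ref{thm:main} cannot be improved. The proof is the classical argument for recovering a function from samples; see \cite{Novak}.

\begin{theorem}\label{thm:info}
Let $0<s\le1$. Consider a randomized algorithm that accesses $A$ only through point evaluations of $\Pi$, and uses on average at most $K\ge1$ of them on each problem. Then there is a problem with $\|e^*\|_{H^s}+\|\lambda^*\|_{H^s}\lesssim1$ on which its output satisfies $\EE\|r(w)\|^2\gtrsim K^{-2s/n}$.
\end{theorem}

\begin{proof}
Choose $\lceil2K\rceil$ disjoint balls in $\Omega$, with centers $x_i$ and radius $\varrho$ comparable to $K^{-1/n}$. Fix a nonzero smooth $\zeta$ supported in the unit ball. Put $v=\sum_i\pm\varrho^{1+s}\zeta((x-x_i)/\varrho)$ with independent uniform signs, and $e^*=(v,\nabla v)$. Interpolation between $L^2$ and $H^1$ gives $\|e^*\|_{H^s}\lesssim1$.

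For $A(x,z)=z-e^*(x)$, the pair $(e^*,0)$ is a KKT point and $r(w)=(w-e^*)/2$. On average, at least half of the balls contain no evaluation point. Conditionally on everything the algorithm has seen, their signs remain uniform. Each such ball therefore contributes $\gtrsim\varrho^{2s+n}$ to the expected squared residual. The claim follows for at least one choice of signs.
\end{proof}

We next show that gradual refinement does not reach this rate. Let $\Omega=\mathbb R^2/\mathbb Z^2$ and $\nu=1$. Let $\T_0$ consist of $4\times4$ squares, all cut along parallel diagonals. We consider the exact Galerkin steps (\ref{eq:galerkin}) from coarse to fine:
\begin{equation}\label{eq:oneway}
w^0=0,\qquad w^{k+1}=w^k-\tau^kP_{j_k}r(w^k),\qquad j_0\le j_1\le\cdots,\quad\tau^k\in\mathbb R.
\end{equation}
The levels and step sizes may be chosen with full knowledge of the problem. The penalty parameter is fixed, as it is in Algorithm \ref{alg:1}.

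\begin{theorem}\label{thm:oneway}
Let $0<s\le1$, $\ell\ge0$ and $\varepsilon=h_\ell^s$. There is an affine maximal monotone law with $\|w^*\|_{\mathcal A^s}\lesssim1$ for which every iteration {\rm(\ref{eq:oneway})} needs more than $\varepsilon^{-2}$ steps on levels $j>\ell$ to reach $\|r(w^k)\|\le\varepsilon/2$. If $s<1/2$, then also $\|e^*\|_{H^s}+\|\lambda^*\|_{H^s}\lesssim1$.
\end{theorem}

\begin{proof}
Let $\chi(x_1)$ be $1$ on the left half and $-1$ on the right half of each column of $\T_\ell$. The divergence-free fields $(1,0)$ and $(0,\chi)$ define
\[
\varphi_1=(0,1,0)\in F_0,\qquad\varphi_2=(0,0,\chi)\in F_{\ell+1}.
\]
These are orthonormal both in $H$ and at almost every point.

We claim that $\varphi_2\perp W_\ell$. It is orthogonal to $E$. Each Raviart--Thomas basis field of $\T_\ell$ is supported on a parallelogram and is even under the reflection through the midpoint of its edge. The function $\chi$ is odd under this reflection. Hence $\varphi_2\perp F_\ell$ as well.

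Put $\lambda^*=\varphi_1+\varepsilon\varphi_2$ and $S(x)=\varepsilon(\varphi_2\varphi_1^T-\varphi_1\varphi_2^T)$. Let $A(x,\cdot)$ be the inverse of the map $\mu\mapsto S(x)(\mu-\lambda^*(x))$. It is maximal monotone because $S(x)$ is skew, and $(0,\lambda^*)$ is a KKT point. The field $(0,\chi)$ has zero flux through each edge of $\T_\ell$, so Lemma \ref{lem:split} gives $\|w^*\|_{\mathcal A^s}\lesssim1$. For $s<1/2$, the Sobolev bound follows from $\|\chi\|_{H^s}\lesssim h_\ell^{-s}$.

Identify the plane spanned by $\varphi_1,\varphi_2$ with $\mathbb C$, so that $\varphi_1=1$, $\varphi_2=\mathrm i$ and $w^*=-1-\mathrm i\varepsilon$. Then $S$ acts as multiplication by $\mathrm i\varepsilon$. For $w$ in this plane we have $e=0$ and $\lambda=-w$. The equations $z+\mu=\lambda$ and $z=S(\mu-\lambda^*)$ give
\[
r(w)=\gamma(w-w^*),\qquad\gamma=\frac{\mathrm i\varepsilon}{1+\mathrm i\varepsilon}.
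\]
In particular $r(0)=\varepsilon\varphi_2\perp W_\ell$, so the initial steps on levels $j\le\ell$ leave $w=0$ unchanged.

For $j>\ell$ the plane is contained in $W_j$, and a step multiplies the residual by $1-\tau\gamma$. Since $\operatorname{Re}\gamma=|\gamma|^2=\varepsilon^2/(1+\varepsilon^2)$,
\[
|1-\tau\gamma|^2=1-\tau(2-\tau)|\gamma|^2\ge(1+\varepsilon^2)^{-1}\qquad\text{for all real }\tau.
\]
After at most $\varepsilon^{-2}$ such steps, the residual is therefore at least $\varepsilon\exp(-1/2)>\varepsilon/2$.
\end{proof}

At a cost of $N_j$ per step on level $j$, every schedule (\ref{eq:oneway}) needs work $\gtrsim\varepsilon^{-2-2/s}$ on this problem. For $s<1$, Algorithm \ref{alg:1} needs only $O(\varepsilon^{-2/s})$, by Theorem \ref{thm:main} and Remark \ref{rem:torus}.

\section{Examples}
We now translate the bound on $R$ into familiar error measures.

\begin{example}[the control problem]\rm
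Let $y(u)$ be the state of $u$ in (\ref{P}), let $p(u)\in H_0^1(\Omega)$ solve $Lp=y_d-y(u)$, and put $\hat J(u)=J(y(u),u)$. Let $\phi(u)=\frac\alpha2u^2+\delta_{[a,b]}(u)$, where $\delta$ denotes the indicator function. For every $\alpha\ge0$, the optimal control is characterized by $u^*\in\partial\phi^*(p^*)$, where $p^*=p(u^*)$ and $\phi^*$ is the convex conjugate. Take $\nu=2$ and
\[
A(x;y,p,Y,P)=\big(y-y_d+c_0p,\ \ \partial\phi^*(p)+y_r-c_0y,\ \ GP,\ \ -GY\big).
\]
This is the sum of a monotone affine map and a subdifferential, so it is maximal monotone. The optimality system of (\ref{P}) is (\ref{GP}) with $v^*=(y^*,p^*)$ and $q^*=(G\nabla p^*,-G\nabla y^*)$. Evaluating $\Pi$ requires one linear solve of size $2n$ and one projection onto $[a,b]$.

Let $w$ be the output of either algorithm, with $e=(y_h,p_h,\nabla y_h,\nabla p_h)$ and $z=(\tilde y,\tilde p,Y,P)$. The second component of $\mu$ has the form $u+y_r-c_0\tilde y$ with $u\in\partial\phi^*(\tilde p)$. This defines a feasible control $u$ that can be evaluated pointwise. We claim that
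\begin{equation}\label{eq:control}
\hat J(u)-\hat J(u^*)+\operatorname{dist}^2\big(0,\nabla\hat J(u)+\partial\delta_{U_{ad}}(u)\big)\le C R(w),
\end{equation}
where $C$ depends only on $\Omega$ and $L$.

Indeed, $z=e-r$, and $\mu-r$ is orthogonal to $E$. Thus $y_h$ satisfies the state equation for $u$ up to an error $O(\|r\|)$ in $H^{-1}$, which gives $\|\tilde y-y(u)\|_{L^2}\le C\|r\|$. The same argument for the adjoint equation then gives $\|\tilde p-p(u)\|_{L^2}\le C\|r\|$. Since $\tilde p-p(u)\in\nabla\hat J(u)+\partial\delta_{U_{ad}}(u)$, this bounds the second term in (\ref{eq:control}). For the first term, the skew parts of $A$ cancel in the gap, so
\[
R(w)=\|r\|^2+\|\tilde y-y^*\|_{L^2}^2+(\tilde p-p^*,u-u^*)_{L^2},
\]
with all three terms nonnegative. On the other hand, $\tilde p\in\partial\phi(u)$ gives
\[
\hat J(u)-\hat J(u^*)\le\tfrac12\|y(u)-y^*\|_{L^2}^2+(\tilde p-p^*,u-u^*)_{L^2}.
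\]
This proves (\ref{eq:control}).

Suppose now that $\Omega$ is convex, $G$ and $c_0$ are Lipschitz, and $y_d,y_r,u^*\in H^s$ with $0<s\le1$. Then $y^*$ and $p^*$ are bounded in $H^2$ independently of $\alpha$. Theorem \ref{thm:main} bounds the expectation of the left side of (\ref{eq:control}), and hence that of $\|y(u)-y^*\|_{L^2}^2+\alpha\|u-u^*\|_{L^2}^2$, by
\[
C(1+\|u^*\|_{H^s})^2h^{2s}.
\]
The expected work is $O(h^{-n})$, with an extra factor $(\ell+1)^4$ if $n=2$ and $s=1$. The parameter $\alpha\ge0$ enters only through $\|u^*\|_{H^s}$.
\end{example}

\begin{example}[convex variational problems]\rm
Consider the minimization of $\int_\Omega f(x,v,\nabla v)$ over $H_0^1(\Omega)^\nu$, where $f$ is a proper convex normal integrand. Infinite values are allowed, so obstacles and gradient constraints are covered, as are viscoplastic and relaxed energies. With $A=\partial f$, the resolvent is the proximal map of $f(x,\cdot)$. By the Fenchel identity, the gap in (\ref{eq:R}) is the sum of two Bregman distances:
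\[
\int_\Omega\big(f(z)-f(e^*)-\lambda^*\cdot(z-e^*)\big)+\int_\Omega\big(f^*(\mu)-f^*(\lambda^*)-e^*\cdot(\mu-\lambda^*)\big).
\]
If one KKT point lies in $H^s$, with $0<s\le1$ and $s<n/2$, both distances are $O(h^{2s})$ in expectation after $O(h^{-n})$ operations. No smoothness, growth or strict convexity of $f$ is required.
\end{example}

\section{Conclusion}
For pointwise maximal monotone problems with one KKT point in $H^s$, $0<s\le1$, $s<n/2$, the complexity of reaching a KKT residual $\varepsilon$ is of exact order $\varepsilon^{-n/s}$. ADMM attains it when the level of each increment is drawn at random and the residual is sampled. Gradual refinement can cost a factor $\varepsilon^{-2}$ more.

The bounds hold in expectation and in real arithmetic. They concern the residual and the gap, which for degenerate problems need not control the distance to a solution. They require a KKT point in $L^2$, so multipliers that are only measures are excluded. The adaptive algorithm takes the bound $B$ as an input. We have not optimized constants or logarithms, and we report no numerical experiments. Whether a deterministic method can reach the same complexity remains open.

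\begin{thebibliography}{99}
\bibitem{AFW} D. N. Arnold, R. S. Falk and R. Winther, \emph{Preconditioning in $H(\mathrm{div})$ and applications}, Math. Comp., 66 (1997), pp. 957--984.
\bibitem{BBG} R. Berthier, F. Bach and P. Gaillard, \emph{Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model}, NeurIPS, 2020.
\bibitem{CSCY} X. Chen, X. Song, Z. Chen and B. Yu, \emph{A multi-level ADMM algorithm for elliptic PDE-constrained optimization problems}, arXiv:1908.04652, 2019.
\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, \emph{Adaptive wavelet schemes for nonlinear variational problems}, SIAM J. Numer. Anal., 41 (2003), pp. 1785--1823.
\bibitem{CP} P. L. Combettes and J.-C. Pesquet, \emph{Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping}, SIAM J. Optim., 25 (2015), pp. 1221--1248.
\bibitem{EG} A. Ern and J.-L. Guermond, \emph{Finite Elements I: Approximation and Interpolation}, Springer, 2021.
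\bibitem{GM} D. Gabay and B. Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp. 17--40.
\bibitem{GHPS} G. Gantner, A. Haberl, D. Praetorius and S. Schimanko, \emph{Rate optimality of adaptive finite element methods with respect to the overall computational costs}, arXiv:2003.10785, 2020.
\bibitem{Giles} M. B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res., 56 (2008), pp. 607--617.
\bibitem{GO} M. Griebel and P. Oswald, \emph{Stochastic subspace correction in Hilbert space}, Constr. Approx., 48 (2018), pp. 501--521.
\bibitem{GK} M. D. Grigoriadis and L. G. Khachiyan, \emph{A sublinear-time randomized approximation algorithm for matrix games}, Oper. Res. Lett., 18 (1995), pp. 53--58.
\bibitem{GV} F. Guerra and T. Valkonen, \emph{Primal-dual multigrid methods for nonsmooth optimization}, arXiv:2608.04848, 2026.
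\bibitem{JPX} B. Jiang, J. Park and J. Xu, \emph{Randomized subspace correction methods for convex optimization}, arXiv:2507.01415, 2025.
\bibitem{KW} J. Kivinen and M. K. Warmuth, \emph{Exponentiated gradient versus gradient descent for linear predictors}, Inform. and Comput., 132 (1997), pp. 1--63.
\bibitem{Loisel} S. Loisel, \emph{Algorithm MGB to solve highly nonlinear elliptic PDEs in $\tilde O(n)$ FLOPS}, arXiv:2306.10183, 2023.
\bibitem{Novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{RMF} N. J. E. Richardson, N. Marusenko and M. P. Friedlander, \emph{Multiscale methods for discretized continuous optimization: convergence and cost analysis}, arXiv:2512.13993, 2025.
\bibitem{SZ} L. R. Scott and S. Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp. 483--493.
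\bibitem{Spingarn} J. E. Spingarn, \emph{Partial inverse of a monotone operator}, Appl. Math. Optim., 10 (1983), pp. 247--265.
\bibitem{TX} X.-C. Tai and J. Xu, \emph{Global and uniform convergence of subspace correction methods for some convex optimization problems}, Math. Comp., 71 (2002), pp. 105--124.
\bibitem{WWZ} S. Weissmann, A. Wilson and J. Zech, \emph{Multilevel optimization for inverse problems}, arXiv:2204.13732, 2022.
\end{thebibliography}

\end{document}
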